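\documentclass[11pt,DIV=12]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\relu}{\mathrm{ReLU}}
\DeclareMathOperator{\Sum}{\mathsf{sum}}
\DeclareMathOperator{\Mean}{\mathsf{mean}}
\DeclareMathOperator{\Max}{\mathsf{max}}
\DeclareMathOperator{\Low}{Low}

\title{The Boolean Power of Max}
\author{Claude}
\date{Autonomous unpublished manuscript}
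\begin{document}
\maketitle

\begin{abstract}
We prove that no tame graph neural network with sum aggregation selects, on all finite trees with one Boolean feature $P$, exactly the nodes that have a neighbour with more $P$-neighbours than their own. A sum layer followed by a max layer does so. Here \emph{tame} means that the message and update functions are definable in an o-minimal structure. This covers ReLU, sigmoid, tanh, GELU, gating and layer normalisation, as well as mean and softmax aggregation. Depth, width and real weights are unrestricted, and no margin is assumed. We also determine when the usual extensions of message passing close the gap. Tame sum networks express every Boolean query of rational ReLU networks with sum, mean and max if and only if they have the exponential function together with global readout or targeted messages.
\end{abstract}

\section{Introduction}
A layer of a graph neural network (GNN) compresses the messages arriving at a node into one vector, usually by sum, mean or maximum. The standard argument for the sum is that it can be made injective \cite{xu}. With sigmoid activations this even holds uniformly: for each number of rounds, a single network separates everything that colour refinement separates, on graphs of all sizes \cite{bravo}. Is the sum therefore all one needs? That is, can a node classifier that mixes the three aggregations always be replaced by one that uses only sums and is correct on all graphs?

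Rosenbluth, T\"onshoff and Grohe \cite{rtg} raised this question for \emph{numerical} queries and answered it negatively for ReLU networks. The closest result for Boolean queries is due to Grohe and Rosenbluth \cite{targeted}: ReLU networks that sum messages depending only on the sender cannot express ``has a neighbour of larger degree''. Both results concern piecewise linear networks, whose sums already lose information \cite{khalife}. They leave open whether the weakness lies with the sum or with ReLU. In fact the Boolean separation disappears once the exponential is available, because a node $v$ of degree $d$ has a neighbour of larger degree exactly when
\[
\sum_{w\in N(v)}2^{\deg(w)^2}>d\cdot 2^{d^2}.
\]
The known logical characterisations do not decide the matter either. Networks using only max express just modal logic, which sums capture \cite{survey}, so any separating query has to mix aggregations.

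We show that the weakness lies with the sum. The query
\[
\text{``some neighbour of $v$ has more $P$-neighbours than $v$''}
\]
is not expressible with sums for any message and update functions definable in an o-minimal structure. A sigmoid network can thus hold enough information to determine the answer, while no tame function extracts it. We complete this to a classification that also covers global readout and messages that depend on their recipient.

Our starting point is the method by which Barcel\'o, Geerts, Lanzinger, Pakhomenko and Van den Bussche \cite{boolean} separated ReLU from eventually constant activations. They treat the entries of the quotient matrix of an equitable partition as large parameters. They then show that each asymptotic quantity involves only some of the parameters, and find two parameter points with the same output but different correct answers. Their polynomial normal form is not available here. We replace it by orders of growth, and limit the parameters that a quantity can involve by building the quotient on a graph of large girth. The use of large girth against local computation comes from distributed computing \cite{linial}, and the o-minimal view of neural networks goes back to Macintyre and Sontag \cite{ms}.

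\section{Preliminaries}\label{sec:prelim}
Graphs are finite, simple and undirected, and carry a feature $P:V\to\{0,1\}$. We write $N(v)$ for the set of neighbours of $v$, and $[K]$ for $\{1,\dots,K\}$.

Let $\cL$ be the extension of rational ReLU-MPLang \cite{mplang} by mean and max:
\[
e\ \Coloneqq\ 1\mid P\mid ae\mid e+e\mid \relu(e)\mid \Sum e\mid \Mean e\mid \Max e,
\qquad a\in\Q.
\]
An expression assigns a number $e(v)$ to each node. The last three constructs aggregate over $N(v)$ and return $0$ at isolated nodes; the others act pointwise. Every ReLU-GNN with rational weights and any mixture of the three aggregations can be written in $\cL$.

\begin{definition}[Tameness]
An expansion $\cR$ of the ordered field of real numbers is \emph{o-minimal} if each definable subset of $\R$ is a finite union of points and intervals. \emph{Definable} always means first-order definable in $\cR$ with real parameters. The structure is \emph{polynomially bounded} if each definable $g:\R\to\R$ satisfies $|g(x)|\le x^k$ for some $k$ and all large $x$.
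\end{definition}

The real field is o-minimal and polynomially bounded. It defines ReLU, products, quotients and layer normalisation. Adding $\exp$ preserves o-minimality \cite{wilkie} and gives sigmoid, tanh, softplus and SiLU. Adding the error function as well also preserves it \cite{speissegger} and gives GELU. From now on $\cR$ is o-minimal. We use the monotonicity and cell decomposition theorems \cite[Chapter~3]{vdd} in the following form: a definable unary function is continuous at all large arguments, and the domain of any definable function splits into finitely many definable sets on each of which it is continuous.

\begin{definition}[Sum networks]
A \emph{plain $\cR$-GNN} with $T$ layers computes $\xi^0(v)\coloneqq P(v)$ and
\[
\xi^t(v)\coloneqq U_t\Bigl(\xi^{t-1}(v),\ \sum_{w\in N(v)}M_t\bigl(\xi^{t-1}(w)\bigr)\Bigr),\qquad t\in[T].
\]
The maps $M_t$ and $U_t$ are arbitrary definable maps between real spaces of finite dimension, and the \emph{output} $\xi^T(v)$ is a scalar. With \emph{targeted messages}, $M_t$ receives $\xi^{t-1}(v)$ as a second argument. With \emph{readout}, $U_t$ receives a third argument $\sum_{u\in V}R_t(\xi^{t-1}(u))$, where $R_t$ is definable.
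\end{definition}

The maps need not be continuous. Since $U_t$ may divide one sum by another, plain networks include aggregation by mean and variance. If $\exp$ is definable, they also include softmax aggregation with scores chosen by the senders.

\begin{definition}[Boolean equivalence]
A network is \emph{Boolean equivalent} to $e\in\cL$ on a class of graphs if $\xi^T(v)>0\iff e(v)>0$ at every node of every graph in the class.
\end{definition}

\section{The main theorem}
We begin with the cases in which sums suffice. They rest on the familiar log-sum-exp approximation of the maximum.

\begin{proposition}\label{prop:upper}
Suppose that $\exp$ is definable. Every $e\in\cL$ is Boolean equivalent, on all graphs, to an $\cR$-GNN with readout but without targeted messages, and to one with targeted messages but without readout. In both cases all outputs have absolute value at least $1/4$.
\end{proposition}
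\begin{proof}
Let $d$ be the nesting depth of aggregations in $e$, and let $b$ be the product of the denominators of all occurrences of coefficients. Fix a node $o$ and an integer $n\ge2$ that bounds all degrees within distance $d$ of $o$. By structural induction, $b\,(n!)^d e(o)$ is an integer. Hence either $e(o)\le0$ or $e(o)\ge\gamma(n)\coloneqq\exp(-dn^2)/b$.

Obtain $\tilde e$ from $e$ by replacing each maximum $\max_{w\in N(v)}y_w$ at a non-isolated node with
\[
\beta_v^{-1}\log\sum_{w\in N(v)}\exp(\beta_vy_w).
\]
This quantity is within $\log(\deg v)/\beta_v$ of the maximum. Suppose that $\beta_v\ge\beta>0$ within distance $d$ of $o$. ReLU, mean and max do not increase errors, and a neighbourhood sum multiplies them by at most $n$. So $|\tilde e(o)-e(o)|\le Cn^d/\beta$ for a constant $C>0$ depending only on $e$. Take $\beta=\beta(n)\coloneqq4Cn^d/\gamma(n)$, which is definable and increasing in $n$. Then $\tilde e(o)/\gamma(n)-1/2$ is at least $1/4$ if $e(o)>0$, and at most $-1/4$ otherwise.

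With readout, use $n=|V|+1$ and $\beta_v=\beta(n)$ everywhere. Each sender knows this number and can form its own summand. With targeted messages, the summand may depend on $v$. Let $\nu_j(v)$ be one plus the number of walks of length at most $j$ from $v$, which sums can compute. Use $n=\nu_{d+1}(o)$ and $\beta_v=\beta(\nu_{2d+1}(v))$. If $v$ is within distance $d$ of $o$, prefixing a fixed path from $v$ to $o$ shows that $\nu_{2d+1}(v)\ge n$, as required.
\end{proof}

Our main result says that each hypothesis of this proposition is needed. The separating expressions are
\begin{equation}\label{eq:E}
\boxed{\ E_1\coloneqq\Max\Sum P-\Sum P,\qquad E_2\coloneqq\Max\Max\Sum P-\Sum 1.\ }
\end{equation}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\cR$ be any o-minimal expansion of the real field.
\begin{enumerate}
\item No plain $\cR$-GNN is Boolean equivalent to $E_1$ on finite trees.
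\item If $\exp$ is not definable, then no $\cR$-GNN is Boolean equivalent to $E_2$ on finite trees, even with both readout and targeted messages.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:class}
Fix whether readout and targeted messages are allowed. Every expression of $\cL$ is Boolean equivalent to an $\cR$-GNN if and only if $\exp$ is definable and at least one of the two extensions is allowed.
\end{corollary}
\begin{proof}
Sufficiency is Proposition~\ref{prop:upper}, and necessity is Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}[Scope]
The query $E_1>0$ is the one displayed in the introduction. With $p=\Sum P$, it is equivalent to $\sum_{w\in N(v)}\relu(p(w)-p(v))>0$. So part~(1) also extends the separation of targeted from untargeted messages in \cite{targeted} to all tame networks. Tameness cannot be dropped. If $w$ sends the square root of the $(p(w)+1)$-st prime, then the sum at $v$ determines the multiset of the values $p(w)$, and an unrestricted update function can answer the query.
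\end{remark}

\paragraph{Proof strategy.}
For part~(1), we give a node one neighbour with a high value of $p$ and very many with low values. Tameness lets us treat the multiplicities as real numbers. A correct network must then make the message of the high neighbour unboundedly large relative to the low messages. Otherwise a small change of the multiplicities would imitate its presence. We place these tests along the edges of a regular graph of large girth, and label each edge by the location of the multiplicity that governs this amplification. The dimension of the messages bounds the number of labels at a vertex, while locality forces each label class to be a forest. So few forests cannot cover all edges. Part~(2), proved in Section~\ref{sec:poly}, shows that without $\exp$ the amplification is not available at all.

\section{The graph family}\label{sec:family}
Until Section~\ref{sec:poly}, fix a plain $\cR$-GNN $\cN$ with $T$ layers. Let $D\ge1$ be the sum of the output dimensions of $M_1,\dots,M_T$.

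A \emph{scheme} consists of a finite set $Y$ of \emph{types}, a map $P:Y\to\{0,1\}$, and a non-negative real matrix $q=(q_{yz})_{y,z\in Y}$. It is \emph{integral} if all entries are integers and $q_{yz}>0\iff q_{zy}>0$.

\begin{lemma}[Unfolding]\label{lem:unfold}
For every integral scheme, type $y$ and integer $\rho\ge0$, there is a finite rooted tree with typed nodes and a root of type $y$, in which each node of type $z$ and depth less than $\rho$ has exactly $q_{zz'}$ neighbours of type $z'$, for all $z,z'$.
\end{lemma}
\begin{proof}
Build the tree from the root. Give a node of type $z$ and depth less than $\rho$ exactly $q_{zz'}$ children of type $z'$, or one fewer if its parent has type $z'$. In the latter case $q_{z'z}>0$, and so $q_{zz'}\ge1$.
\end{proof}

Regular graphs of every degree at least two and arbitrarily large girth exist \cite{es}. Taking a bipartite double cover, we obtain a finite $2D$-regular bipartite graph $H$, with sides $A$ and $B$, whose girth exceeds $2T+3$. We call its vertices \emph{sites} and order them linearly. By Ramsey's theorem, choose $K$ such that every colouring of the pairs from $[K]$ with $(|V(H)|+1)^{|E(H)|}$ colours has a monochromatic set of size $D+2$.

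The scheme $S$ has three kinds of types.
\begin{itemize}
\item A \emph{source} $(b,x)$ for each $b\in B$ and $x\in[K]$. It has site $b$ and \emph{value} $x$.
\item A \emph{test} $(a,b,c,c',j)$ for each edge $ab$ of $H$ with $a\in A$, all $c<c'$ in $[K]$, and each $j\in[2D+1]$. It has site $a$ and value $c$.
\item A \emph{leaf} $\ell(y)$ for each source or test $y$. It has the site of $y$.
\end{itemize}
We put $P=1$ exactly on the leaves. The entry $q_{y,\ell(y)}$ is the value of $y$, and $q_{\ell(y),y}=1$. For $a\in A$ and $c\in[K]$, let
\[
\Low(a,c)\coloneqq\{(b',x):ab'\in E(H),\ x\in[c]\}.
\]
The \emph{witness} of a test $\tau=(a,b,c,c',j)$ is the source $w=(b,c')$. We set $q_{\tau w}=1$. The entry $q_{w\tau}$, and the entries $q_{\tau y}$ and $q_{y\tau}$ for $y\in\Low(a,c)$, are variables, a separate one for each entry. All remaining entries are zero.

The site of a variable $q_{yz}$ is the site of $y$. List the variables as $X=(X_1,\dots,X_m)$ in non-decreasing order of their sites, and write $S(X)$ for the resulting scheme. For a test $\tau$ with witness $w$, the \emph{cut scheme} $S_\tau$ arises by setting $q_{\tau w}=q_{w\tau}=0$. It has $m-1$ variables, in the inherited order. Both $S$ and $S_\tau$ are integral whenever their variables are positive integers.

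\section{Evaluation on the graph family}\label{sec:eval}
The network can be run on any scheme, integral or not. Put $\xi^0_y\coloneqq P(y)$ and
\begin{equation}\label{eq:run}
\xi^t_y\coloneqq U_t\Bigl(\xi_y^{t-1},\ \sum_{z}q_{yz}M_t(\xi_z^{t-1})\Bigr),
\qquad
f_y\coloneqq\bigl(M_1(\xi_y^0),\dots,M_T(\xi_y^{T-1})\bigr)\in\R^D.
\end{equation}
Thus $f_y$ lists everything that $y$ ever sends. On $S(X)$ all these quantities are definable functions of $X$. Types joined by a nonzero entry have equal or adjacent sites. Hence
\begin{equation}\label{eq:local}
\text{$f_y$ depends only on variables whose site is within distance $T-1$ of that of $y$.}
\end{equation}

\begin{lemma}[Exchange]\label{lem:exchange}
Let the vectors $f_z$ be computed from a matrix $q$. If a matrix $q'$ satisfies $\sum_zq'_{yz}f_z=\sum_zq_{yz}f_z$ for every $y$, then $q'$ and $q$ give the same states $\xi_y^t$ for all $y$ and $t$.
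\end{lemma}
\begin{proof}
We use induction on $t$. If the states after layer $t-1$ agree, then so do the messages of layer $t$. Their weighted sums agree by the $t$-th block of the hypothesis, so the states after layer $t$ agree.
\end{proof}

\begin{proposition}\label{prop:value}
Suppose that $\cN$ is Boolean equivalent to $E_1$ on finite trees. For every test $\tau$ and all positive integer values of the variables,
\[
\xi^T_\tau>0\ \text{ in } S,\qquad \xi^T_\tau\le0\ \text{ in } S_\tau.
\]
\end{proposition}
\begin{proof}
Unfold either scheme from $\tau$ to depth $\rho=T+2$, and give each node the feature of its type. By induction on $t$, a node of type $y$ and depth at most $\rho-t$ has state $\xi_y^t$ after layer $t$. So the output at the root is $\xi^T_\tau$.

Let $\tau=(a,b,c,c',j)$. The expression $\Sum P$ equals $c$ at the root, $0$ at its leaves, and at most $c$ at its neighbours with types in $\Low(a,c)$. In $S_\tau$ there are no other neighbours, so $E_1\le0$ at the root. In $S$ there is also the witness, at which $\Sum P=c'>c$, so $E_1>0$.
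\end{proof}

\section{Asymptotic levels}\label{sec:levels}
We study the regime $1\ll X_1\ll\dots\ll X_m$. A \emph{gauge} is a definable, continuous, non-decreasing function $h:[1,\infty)\to[1,\infty)$ with $h(x)\ge x$. Gauges are closed under sums and composition. With the convention $X_0=1$, put
\[
\Omega^m_h\coloneqq\{X\in[1,\infty)^m: X_i\ge h(X_{i-1})\text{ for all }i\in[m]\}.
\]
A property of $X$ holds \emph{eventually} if it holds on some $\Omega_h^m$. Finitely many properties that hold eventually do so on a common $\Omega_h^m$.

\begin{lemma}\label{lem:eventually}
The following hold for every $m\ge0$.
\begin{enumerate}
\item[(a)] A definable property of $X\in\R^m$ either holds eventually or fails eventually. In particular, it holds eventually if it holds at all positive integer points.
\item[(b)] For every definable $g:\R^m\to\R$ there is a gauge $h$ with $g(X)\le h(X_m)$ eventually.
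\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. Let $m\ge1$ and write $X=(X',X_m)$.

For (a), o-minimality shows that for each $X'$ the truth value of the property changes at only finitely many values of $X_m$. Let $g(X')$ be one plus the maximum of these values and $0$. This function is definable, and the truth value is constant for $X_m\ge g(X')$. By (a) for $m-1$, that constant is the same for all $X'$ in some $\Omega_h^{m-1}$. By (b) for $m-1$, we may enlarge $h$ so that $g(X')\le h(X_{m-1})$ there. The truth value is then constant on $\Omega_h^m$. The last assertion follows because $\Omega_h^m$ contains positive integer points.

For (b), split $\R^m$ into finitely many definable sets on which $g$ is continuous. By (a), one of them contains some $\Omega_{h_0}^m$. For each $t$, the set $\{X\in\Omega_{h_0}^m:X_m\le t\}$ is compact. Let $G(t)$ be the maximum of $|g|$ on this set, or $0$ if it is empty. Then $G$ is definable and non-decreasing, and it is continuous on some $[t_0,\infty)$. Take $h(t)=t+G(\max\{t,t_0\})$.
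\end{proof}

\begin{definition}[Level]
The \emph{level} of a definable function $g:\R^m\to[0,\infty)$ is the least $i\in\{0,\dots,m\}$ such that $g(X)\le h(X_i)$ holds eventually for some gauge $h$.
\end{definition}

Level $0$ thus means eventually bounded.

\begin{lemma}\label{lem:level}
Let $g$ have level $i\ge1$.
\begin{enumerate}
\item[(a)] The function $g$ depends on the variable $X_i$.
\item[(b)] If $g_1,\dots,g_r$ have levels below $i$, then $g>g_1+\dots+g_r$ eventually.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), choose $h$ with $g\le h(X_i)$ on $\Omega_h^m$. Lowering the coordinate $X_i$ to $h(X_{i-1})$ keeps a point inside $\Omega_h^m$. If $g$ did not depend on $X_i$, we would get $g\le h(h(X_{i-1}))$ on $\Omega_h^m$, against the minimality of $i$.

For (b), some gauge $h$ satisfies $g_1+\dots+g_r\le h(X_{i-1})$ eventually. The inequality $g\le h(X_{i-1})$ does not hold eventually, so it fails eventually by Lemma~\ref{lem:eventually}.
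\end{proof}

We now measure messages against those of the low sources. For $a\in A$, $c\in[K]$ and $u\in\R^D$, let
\[
\|u\|_{a,c}\coloneqq\min\Bigl\{\sum_{y\in\Low(a,c)}|\lambda_y|\ :\ u=\sum_{y\in\Low(a,c)}\lambda_yf_y\Bigr\},
\]
where the $f_y$ are computed in $S(X)$. This is a norm on the span of these vectors, and we set it to $\infty$ outside the span. For an edge $e=ab$ of $H$ and $c<c'$, the \emph{amplification} is
\[
g_{e,c,c'}(X)\coloneqq\|f_{(b,c')}\|_{a,c}.
\]
It is either eventually infinite or eventually finite. In the second case we replace its infinite values by $0$. This gives a definable real function, which has a level.

\begin{lemma}[Amplification]\label{lem:amplify}
If $\cN$ is Boolean equivalent to $E_1$ on finite trees, then no amplification is eventually bounded.
\end{lemma}

The proof is postponed to Section~\ref{sec:amplify}. We first deduce part~(1) of the theorem.

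\section{Proof of Theorem~\ref{thm:main}(1)}
Assume that $\cN$ is Boolean equivalent to $E_1$ on finite trees.

\smallskip\noindent
\emph{Labelling the edges.}
Give an amplification the label $\infty$ if it is eventually infinite. Otherwise it has a level $i\ge1$ by Lemma~\ref{lem:amplify}, and its label is the site of $X_i$. Because of the order of the variables, a smaller label implies a smaller level.

Colour each pair $c<c'$ by the tuple of labels of $g_{e,c,c'}$, for $e\in E(H)$. By the choice of $K$ there are $c_0<\dots<c_{D+1}$ such that, for each edge $e$, the label of $g_{e,c_i,c_j}$ is the same for all $i<j$. Call it the label of $e$.

No edge $e=ab$ has label $\infty$. Otherwise, at a suitable $X$ and for each $j\in[D+1]$, the vector $f_{(b,c_j)}$ would lie outside the span of the vectors $f_y$ with $y\in\Low(a,c_{j-1})$. That span contains $f_{(b,c_i)}$ for all $i<j$. We would obtain $D+1$ linearly independent vectors in $\R^D$.

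\smallskip\noindent
\emph{Each site meets at most $D$ labels.}
Suppose that the edges $e_j=a_jb_j$, for $j\in[D+1]$, share a site and have distinct labels. Number them by increasing label if the shared site is in $B$, and by decreasing label if it is in $A$. In both cases $a_jb_l$ is an edge for all $j,l$. Put
\[
u_l\coloneqq f_{(b_l,c_l)},\qquad\|\cdot\|_j\coloneqq\|\cdot\|_{a_j,c_{j-1}}.
\]
If $l<j$, then $(b_l,c_l)\in\Low(a_j,c_{j-1})$, so $\|u_l\|_j\le1$. If $l\ge j$, then $\|u_l\|_j$ is an amplification carrying the label of the edge $a_jb_l$.

When the shared site is in $B$, that edge is $e_j$. For fixed $l$, the level of $\|u_l\|_l$ therefore exceeds the level of every $\|u_l\|_j$ with $j\ne l$. Lemma~\ref{lem:level}(b) gives, eventually,
\begin{equation}\label{eq:col}
\|u_l\|_l>\sum_{j\ne l}\|u_l\|_j\qquad\text{for all }l.
\end{equation}
When the shared site is in $A$, that edge is $e_l$. The same argument, now for fixed $j$, gives eventually
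\begin{equation}\label{eq:row}
\|u_j\|_j>\sum_{l\ne j}\|u_l\|_j\qquad\text{for all }j.
\end{equation}
Fix $X$ at which all these norms are finite and the relevant inequalities hold. By the Hahn--Banach theorem there are linear forms $\varphi_j$ on $\R^D$ with $\varphi_j(u_j)=\|u_j\|_j$ and $|\varphi_j(u)|\le\|u\|_j$ for all $u$. The matrix $(\varphi_j(u_l))_{j,l}$ is strictly diagonally dominant, by columns in case \eqref{eq:col} and by rows in case \eqref{eq:row}. It therefore has rank $D+1$. This is impossible, since it factors through $\R^D$.

\smallskip\noindent
\emph{Each label class is a forest.}
Let $e=ab$ have label $s$. Its amplifications are computed from vectors $f_y$ whose sites are adjacent to $a$. By \eqref{eq:local} and Lemma~\ref{lem:level}(a), the site $s$ is within distance $T$ of $a$. So all edges labelled $s$ lie in the ball of radius $T+1$ around $s$. This ball contains no cycle, because the girth of $H$ exceeds $2T+3$.

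\smallskip\noindent
\emph{Counting.}
For each label $s$ that occurs, let $n_s$ be the number of sites incident with an edge labelled $s$. These edges form a nonempty forest, so there are fewer than $n_s$ of them. As each site meets at most $D$ labels,
\[
|E(H)|<\sum_sn_s\le D\,|V(H)|.
\]
But $H$ is $2D$-regular, so $|E(H)|=D\,|V(H)|$. This contradiction proves part~(1).\qed

\section{Correct networks amplify their witnesses}\label{sec:amplify}
To prove Lemma~\ref{lem:amplify}, we cut a test from its witness and compensate at both ends. At the witness we use the classical maximum-volume argument.

\begin{fact}\label{fact:half}
Among any $2D+1$ vectors in $\R^D$, one is a linear combination of the others with coefficients in $[-\frac12,\frac12]$.
\end{fact}
\begin{proof}
Among the vectors, choose a basis of their span with maximum volume. By Cramer's rule, each of the vectors has coefficients in $[-1,1]$ in this basis. Remove the basis and make the same choice among the remaining vectors. Some vector belongs to neither basis. Average its two representations.
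\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:amplify}]
Suppose that $g_{e,c,c'}\le C$ eventually, where $e=ab$. Put $w=(b,c')$ and $\tau_j=(a,b,c,c',j)$ for $j\in[2D+1]$. By Proposition~\ref{prop:value} and Lemma~\ref{lem:eventually}(a), there is one gauge $h$ such that, for every $j$,
\begin{enumerate}
\item[(i)] on $\Omega_h^m$ we have $g_{e,c,c'}\le C$, and $\xi^T_{\tau_j}>0$ in $S$;
\item[(ii)] on $\Omega_h^{m-1}$ we have $\xi^T_{\tau_j}\le0$ in $S_{\tau_j}$.
\end{enumerate}
These statements hold at real points as well as integer ones. Choose $X$ with $X_i\ge2C$ and $X_i\ge2h(2X_{i-1})$ for all $i\in[m]$. If we multiply each coordinate of $X$ by a factor in $[\frac12,2]$, we get a point of $\Omega_h^m$. If we then delete one coordinate, we get a point of $\Omega_h^{m-1}$.

Let $q$ be the matrix of $S(X)$. By (i), and by Fact~\ref{fact:half} applied to the vectors $q_{w\tau_i}f_{\tau_i}$, there are an index $j$ and coefficients with
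\begin{align*}
f_w&=\sum_{y\in\Low(a,c)}\lambda_yf_y,&&|\lambda_y|\le C,\\
q_{w\tau_j}f_{\tau_j}&=\sum_{i\ne j}\mu_i\,q_{w\tau_i}f_{\tau_i},&&|\mu_i|\le\tfrac12.
\end{align*}
Define $q'$ by changing only the following entries of $q$:
\begin{align*}
q'_{\tau_jw}&=0,& q'_{\tau_jy}&=q_{\tau_jy}+\lambda_y&&(y\in\Low(a,c)),\\
q'_{w\tau_j}&=0,& q'_{w\tau_i}&=(1+\mu_i)\,q_{w\tau_i}&&(i\ne j).
\end{align*}
The two identities above say that the rows of $\tau_j$ and $w$ keep their weighted sums of the vectors $f_z$. By Lemma~\ref{lem:exchange} and (i), the output at $\tau_j$ under $q'$ is positive. On the other hand, each remaining variable has changed by a factor in $[\frac12,\frac32]$. So $q'$ is the matrix of $S_{\tau_j}$ at a point of $\Omega_h^{m-1}$, which contradicts (ii).
\end{proof}

\begin{remark}[Approximation]
The argument used correctness only through the conclusion of Proposition~\ref{prop:value}. It is unchanged if a type of value $x$ has $\kappa(x)$ leaves, for positive integers $\kappa(1)<\kappa(2)<\cdots$. It follows that no plain $\cR$-GNN approximates $\mu\coloneqq\Max\Sum P$ on all trees, even in the weak sense $\mu/C-C\le\xi^T\le C\mu+C$ for a constant $C\ge1$. Indeed, take $\kappa$ with $\kappa(x+1)/C-C>C\kappa(x)+C$. Then the network with output $\xi^T-C\Sum P-C$ would satisfy that conclusion.
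\end{remark}

\section{Proof of Theorem~\ref{thm:main}(2)}\label{sec:poly}
Assume now that $\exp$ is not definable. We use two published theorems.

\begin{fact}[Miller \cite{miller}]\label{fact:miller}
An o-minimal expansion of the real field either is polynomially bounded or defines $\exp$.
\end{fact}

\begin{fact}[van den Dries and Speissegger \cite{prep}]\label{fact:prep}
Let $\cR$ be polynomially bounded and let $g:\R\times\R^k\to\R$ be definable. Then $\R\times\R^k$ is covered by finitely many definable sets, on each of which
\[
g(x,s)=|x-\theta(s)|^{\lambda}\,a(s)\,u(x,s),\qquad x\ne\theta(s),\qquad|u(x,s)-1|<\tfrac12.
\]
Here the real number $\lambda$ and the definable functions $\theta,a,u$ depend only on the set.
\end{fact}

Together they show that a definable family takes few orders of magnitude on $[K]$, however large its parameters are.

\begin{lemma}\label{lem:few}
For every definable $g:\R\times\R^k\to\R$ there is an integer $r$ with the following property. For every $K$ there is $C\ge1$ such that, for every $s$, the set $[K]$ splits into at most $r$ classes with $|g(x,s)|\le C|g(x',s)|$ whenever $x$ and $x'$ lie in the same class.
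\end{lemma}
\begin{proof}
Let $r$ be twice the number of sets in Fact~\ref{fact:prep}. Given $s$, group the $x\in[K]$ by the first set that contains $(x,s)$. In each group, at most one $x$ has $|x-\theta(s)|<\frac12$; make it a class of its own. Any two of the others satisfy $|x-\theta(s)|\le(1+2K)|x'-\theta(s)|$. So $C=3(1+2K)^{\Lambda}$ works, where $\Lambda$ is the largest of the numbers $|\lambda|$.
\end{proof}

Suppose that an $\cR$-GNN with readout and targeted messages is Boolean equivalent to $E_2$ on finite trees.

\smallskip\noindent
\emph{The trees.}
Given $K$ and non-negative integers $n=(n_1,\dots,n_K)$, start with one node, the \emph{hub}. For each $x\in[K]$, attach to it $n_x$ \emph{sources}, each with $x$ leaves of its own. Put $P=1$ on these leaves and nowhere else. Also attach nodes $v_1,\dots,v_K$ to the hub, and give $v_c$ exactly $c-1$ leaves. Then $\deg(v_c)=c$, and
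\begin{equation}\label{eq:E2}
E_2(v_c)>0\iff n_x>0\text{ for some }x>c.
\end{equation}

The states of a source and of its leaves are definable functions of $x$, the earlier states of the hub, and the readouts so far. These functions do not depend on $K$. In each layer, the sources and their leaves affect the other nodes only through their contributions to the hub's sum and to the readout. Both contributions are sums over $x$ with weights $n_x$. List their scalar coordinates, layer by layer, as $\sigma_1,\dots,\sigma_L$. We obtain
\begin{equation}\label{eq:sums}
\sigma_j=\sum_{x\in[K]}n_xF_j(x,s_j),\qquad s_j=\pi_j(\sigma_1,\dots,\sigma_{j-1}),\qquad
\xi^T(v_c)=o_c(\sigma_1,\dots,\sigma_L),
\end{equation}
where $s_j$ collects the hub states and readouts from the earlier layers. All maps here are definable. The maps $\pi_j$ and $o_c$ depend on $K$, but $L$ and the $F_j$ do not. We use \eqref{eq:sums} to define the outputs for real $n$ as well.

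\smallskip\noindent
\emph{The constants.}
We shall perform Gaussian elimination on the functions $F_j(\cdot,s_j)$, with pivots $x_1,\dots,x_L$. Regard the $s_j$ and $x_j$ as parameters, put $G^0_i(x)\coloneqq F_i(x,s_i)$, and define
\[
\alpha_j(x)\coloneqq\frac{G_j^{j-1}(x)}{G_j^{j-1}(x_j)},\qquad
G_i^j(x)\coloneqq G_i^{j-1}(x)-\alpha_j(x)\,G_i^{j-1}(x_j),
\]
where division by zero gives zero. Each $G_j^{j-1}$ is a fixed definable function of $x$ and of the parameters $s_1,\dots,s_j,x_1,\dots,x_{j-1}$. Let $r$ serve for all $L$ of them in Lemma~\ref{lem:few}. Put $K=(2r)^L$, let $C$ serve for all of them with this $K$, and put $C_*=(1+C)^L$.

Consider any $x_1<\dots<x_L<x^*$ in $[K]$ and any $n$ supported on these indices. By \eqref{eq:E2} and Lemma~\ref{lem:eventually}(a), there is a gauge $h$ such that, whenever $(n_{x_L},\dots,n_{x_1})\in\Omega_h^L$,
\begin{equation}\label{eq:real}
\xi^T(v_{x_L})\le0\ \text{ if }n_{x^*}=0,\qquad \xi^T(v_{x_L})>0\ \text{ if }n_{x^*}=1.
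\end{equation}
There are finitely many choices of indices, so one $h$ works for all. Choose positive numbers $N_L,\dots,N_1$, in this order, so large that $(z_L,\dots,z_1)\in\Omega_h^L$ whenever
\begin{equation}\label{eq:room}
|z_j-N_j|\le C_*\,(1+N_{j+1}+\dots+N_L)\qquad\text{for all }j\in[L].
\end{equation}

\smallskip\noindent
\emph{The construction.}
Start with $I_0=[K]$ and $n^0=0\in\R^K$, and let $d^0_x\in\R^K$ be the $x$-th unit vector. For $j=1,\dots,L$, proceed as follows.
\begin{enumerate}
\item Set $s_j=\pi_j(\sigma_1,\dots,\sigma_{j-1})$. This fixes the function $G_j^{j-1}$.
\item Intersect $I_{j-1}$ with the classes that Lemma~\ref{lem:few} gives for this function, and take a largest part. Let $x_j$ be its least element and $I_j$ the set of its other elements.
\item Set $d_x^j=d_x^{j-1}-\alpha_j(x)\,d_{x_j}^{j-1}$ for $x\in I_j$, and $n^j=n^{j-1}+N_j\,d_{x_j}^{j-1}$.
\item Set $\sigma_j=\sum_xn^j_xF_j(x,s_j)$.
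\end{enumerate}
By induction $|I_j|\ge(2r)^{L-j}$, so all steps are possible and there is some $x^*\in I_L$. Moreover $x_1<\dots<x_L<x^*$.

On $I_j$ we have $|\alpha_j|\le C$ and $G_j^j=0$. This includes the case $G_j^{j-1}(x_j)=0$, because $G_j^{j-1}$ then vanishes on the whole class of $x_j$. Induction on $j$ now gives two properties of every $x\in I_j$. First, $d_x^j$ has entry $1$ at $x$, is otherwise supported on $\{x_1,\dots,x_j\}$, and has all entries bounded by $(1+C)^j$ in absolute value. Second,
\begin{equation}\label{eq:orth}
\sum_{y\in[K]}(d_x^j)_y\,F_i(y,s_i)=G_i^j(x)=0\qquad\text{for all }i\le j.
\end{equation}

\smallskip\noindent
\emph{The contradiction.}
Let $n=n^L$ and $n'=n^L+d^L_{x^*}$. For each $j$, both vectors differ from $n^j$ by a linear combination of vectors $d_x^i$ with $i\ge j$ and $x\in I_i$. By \eqref{eq:orth},
\[
\sum_xn_xF_j(x,s_j)=\sum_xn'_xF_j(x,s_j)=\sigma_j.
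\]
By induction on $j$, the recursion \eqref{eq:sums} therefore produces the constructed values $s_j$ and $\sigma_j$ on both $n$ and $n'$. The two outputs at $v_{x_L}$ are thus equal.

However, both vectors are supported on $\{x_1,\dots,x_L,x^*\}$, with $n_{x^*}=0$ and $n'_{x^*}=1$. By the first property, their entries $z_j$ at $x_j$ satisfy \eqref{eq:room}. So \eqref{eq:real} applies, and the output is at most $0$ for $n$ and positive for $n'$. This contradiction proves part~(2).\qed

\end{document}
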